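# Principal-Agent Bandit Games with Arbitrary Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent bandit game, a principal posts incentives on $K$ arms, and an agent plays the arm that maximizes its own score plus the incentive. Existing guarantees restrict how the agent learns, or assume known agent types or smooth responses. We remove these assumptions. The scores may be arbitrary vectors, chosen anew in every round by an adaptive adversary, and the principal sees only the played arm and her own reward. We give an algorithm whose regret against the best fixed incentive is $T^{3/4}(\log T)^{O(K)}$, so the exponent does not depend on the number of arms. We prove that $3/4$ is the best such exponent: even an i.i.d. population of fully informed agents forces regret $\widetilde\Omega(T^{3/4-1/(K-2)})$. For every $\alpha\in(3/4,1)$, the best constant in a regret bound $C(K)T^\alpha$ is $2^{\Theta(K)}$, yet any fixed average regret is reached within $\exp(\widetilde O(\sqrt K))$ rounds. The upper bound extends to exploring agents, to contextual policies, and to hidden actions with known, linearly independent outcome distributions.

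## 1. Introduction

Many platforms face a bandit problem in which somebody else pulls the arms. An online shop cannot decide what its visitors buy. It can only attach discounts to products and watch what happens. The *principal-agent bandit game* (Dogan et al., 2023; Scheid et al., 2024a) models this situation. In each round the principal posts an incentive for every arm, and the agent adds the incentives to its own evaluation of the arms and plays the best one.

The simplest version has a single *oracle agent* who knows its mean rewards. Liu & Ratliff (2025) argued that real agents are learning too. They studied an agent that relies on empirical means, and obtained regret $\widetilde O(\sqrt T)$ if the agent is greedy and $\widetilde O(T^{2/3})$ if it occasionally explores. Scheid et al. (2024b) instead assume that the agent has small regret on every time interval. In all of these models there is one agent whose behavior eventually settles, and the principal locates the right incentives by binary search.

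A shop has no such assurance. It serves many anonymous visitors, each with its own tastes, experience and way of learning. Liu et al. (2025) therefore let agents arrive in an adversarial order. When the agents' preferences are unknown, they prove that a principal who incentivizes one arm at a time suffers linear regret. For a principal who may incentivize several arms, they obtain $O(T^{(K+1)/(K+2)})$ under a smoothness assumption, a rate that is nearly linear already for moderate $K$. This leaves two questions:

1. *Can the principal learn, at a rate whose exponent does not deteriorate with $K$, without any assumption on who the agents are or how they learn?*
2. *If so, what is the best such rate?*

We show that she can, and that the best exponent is $3/4$. Table 1 compares the results.

**Table 1.** Regret under different agent models. In the last three rows $K$ is treated as a constant.

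| Work | Agents | Benchmark | Regret |
|---|---|---|---|
| Scheid et al. (2024a) | one oracle agent | best fixed | $\widetilde O(\sqrt{KT})$ |
| Liu & Ratliff (2025) | one exploring empirical-mean agent | best per round | $\widetilde O(K^{1/3}T^{2/3})$ |
| Liu et al. (2025) | $n$ known types, adversarial order | best fixed | $\widetilde O(n\sqrt T)$ |
| Liu et al. (2025) | unknown, Lipschitz responses | best fixed | $O(T^{(K+1)/(K+2)})$ |
| **Theorem 3.5** | arbitrary, adaptive | best fixed | $\widetilde O(T^{3/4})$ |
| **Theorem 4.1** | i.i.d. oracle agents | best fixed | $\widetilde\Omega(T^{3/4-1/(K-2)})$ |

Our contributions are as follows.

- **Arbitrary agents.** Algorithm 1 has regret $T^{3/4}(\log T)^{O(K)}$ against any adaptive sequence of scores. There is no limit on the number of agent types. The algorithm also competes with any finite class of contextual policies and tolerates exploration at an unknown rate. Its main component is an *optimistic cover*, which lets $\widetilde O(T^{1/4})$ test offers stand in for all $T^{O(K)}$ candidate incentives.

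- **Optimality.** No exponent below $3/4$ holds for all $K$. In particular, the $T^{2/3}$ rate of single-item pricing is impossible for $K\ge15$. For each exponent in $(3/4,1)$, the optimal dependence on the number of arms is $2^{\Theta(K)}$ (Corollary 4.3).

- **Many arms and hidden actions.** A variant of the algorithm reaches any fixed average regret in $\exp(\widetilde O(\sqrt K))$ rounds (Theorem 3.7). The $T^{3/4}$ rate persists when the principal sees only a random outcome of the played arm, provided that the outcome distributions are known and linearly independent (Theorem 5.1).

**Related Works.** If $\theta_a-\pi_a$, the principal's mean reward minus the incentive, is read as a price, the game becomes posted pricing for unit-demand buyers with rebates allowed. For a single item the minimax regret is $\widetilde\Theta(T^{2/3})$ (Kleinberg & Leighton, 2003). Teng & Wang (2025) study the query complexity of pricing several items with independent values.

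The closest technique is due to Castiglioni et al. (2026a). They learn a fixed multivariate distribution function on a grid from $\widetilde O(\epsilon^{-3})$ one-bit queries, which gives regret $\widetilde O(T^{3/4})$ for i.i.d. small markets. The reduction in Section 3.1 makes their method applicable to i.i.d. populations in our game. Their boxes are fitted to the unknown distribution, which does not exist against an adversary. Ours are fitted to the learner's own weights and err only upward. In two dimensions, Castiglioni et al. (2026b) improve the i.i.d. rate to $\widetilde O(T^{7/10})$, and Brüstle et al. (2026) obtain $\widetilde O(T^{2/3})$ for adversarial bilateral trade. Theorem 4.1 shows that neither rate extends to choice among many arms.

For hidden actions, Ai et al. (2026) show that bounded contracts over $m$ outcomes have minimax regret $\widetilde\Theta(T^{m/(m+1)})$ when action sets are unrestricted. Poiani et al. (2026) obtain the rate $T^{2/3}$ for two actions and one-dimensional adversarial types.

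We use several known tools: exponential weights over experts (Auer et al., 2002), multidimensional divide and conquer (Bentley, 1980), and profit sharing to make an incentive robust (see Dütting et al., 2021). Polynomial approximations of AND were applied to choice models by Chierichetti et al. (2024). The lower bounds use equal-revenue distributions, hyperbolic-cross projections (Smolyak, 1963), and the parity argument of Blum et al. (1994). The idea that costly informative actions can force the exponent $3/4$ appears in Cesa-Bianchi et al. (2023).

**Notations.** We write $[n]=\{1,\dots,n\}$. Inequalities between vectors and the minimum $\wedge$ are coordinatewise. A *box* is a product of intervals. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide polylogarithmic factors.

## 2. Preliminaries

There are $K\ge2$ arms, and the principal's mean rewards $\theta\in[0,1]^K$ are unknown. In round $t\in[T]$, the agent first forms a hidden score vector $\widehat\mu(t)\in\mathbb R^K$. The principal then posts an incentive $\pi(t)\in\mathbb R^K_{\ge0}$, also called an *offer*, using fresh randomness. The agent plays an arm $A_t$. The principal pays $\pi_{A_t}(t)$ and observes $A_t$ together with a reward $X_t\in[0,1]$ whose conditional mean, given everything before it, is $\theta_{A_t}$.

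A *best response* to $\pi$ in round $t$ is a maximizer of $\widehat\mu_a(t)+\pi_a$.

**Definition 2.1 (Arbitrary learning agent).** The vector $\widehat\mu(t)$ is any randomized function of all that happened before round $t$. Conditionally on everything up to the posting of $\pi(t)$, the arm $A_t$ is a best response to $\pi(t)$ with probability at least $1-p_t$. Ties and deviations are resolved arbitrarily. The numbers $p_t$ are unknown to the principal, and we put $P_T=\sum_{t\le T}p_t$.

**Regret.** Let $u_t(\pi)$ be the largest value of $\theta_a-\pi_a$ over best responses $a$ to $\pi$ in round $t$. We allow a finite, possibly empty, class $\mathcal P$ of policies. At the start of round $t$, each $g\in\mathcal P$ recommends an offer $g(t)\in[0,1]^K$, for example as a function of an observed context. The regret is

$$
R_T=\sup_{g}\sum_{t=1}^T u_t(g(t))-\sum_{t=1}^T\big(\theta_{A_t}-\pi_{A_t}(t)\big),
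$$

where $g$ ranges over $\mathcal P$ and over all constant incentives in $\mathbb R^K_{\ge0}$. We write $R^\star(K,T)$ for the minimax value of $\mathbb E[R_T]$ when $\mathcal P=\emptyset$ and $P_T=0$.

**Remark 2.2 (Generalization).** Definition 2.1 contains the oracle agent and the agents of Liu & Ratliff (2025). It also contains agents whose scores are upper confidence bounds or posterior samples, and logit agents, whose scores include Gumbel noise. Each round may bring a different agent, so it covers any population of such learners arriving anonymously in any order.

**Remark 2.3 (Benchmark).** Like Liu & Ratliff (2025), we evaluate the benchmark on the realized scores. They compete with the best incentive of each round. The two benchmarks agree for an oracle agent, but theirs is unattainable in general. Take $\theta=(1,0)$ and let the scores be $(0,0)$ or $(0,1/2)$ according to a fair coin. The per-round optimum averages $3/4$, while every offer earns at most $1/2$ in expectation. For their specific agents, their bounds remain stronger than ours.

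## 3. Arbitrary Learning Agents & Observed Arms

In this section we present Algorithm 1. All proofs are in Appendix A.

### 3.1. Choices as Orthant Queries

The utility $u_t$ is discontinuous, but handing the agent a small share of the profit makes an incentive robust to rounding.

**Lemma 3.1.** *For every $\pi\ge0$ we have $u_t(\pi\wedge\theta)\ge u_t(\pi)$. If $\pi\in[0,1]^K$ and $\|\pi'-\pi-(\theta-\pi)/T\|_\infty\le T^{-2}$, then every best response $b$ to $\pi'$ satisfies $\theta_b-\pi'_b\ge u_t(\pi)-4/T$.*

Let $h=1/(2T^2)$ and $G=\{0,h,2h,\dots,1\}^K$. We use the set of *experts* $\mathcal E=G\cup(\mathcal P\times G)$. An expert $e\in G$ advises $\pi^e(t)=e$, and an expert $e=(g,\tilde\theta)$ advises $\pi^e(t)=g(t)+(\tilde\theta-g(t))/T$. All advice lies in $[0,1]^K$, and

$$
L:=\log|\mathcal E|=\log(1+|\mathcal P|)+K\log(2T^2+1).
$$

To remove ties, the principal adds a fresh uniform vector $\zeta_t\in[0,h]^K$ to her offer. Put $d=K-1$. For an arm $a$, define two vectors in $\mathbb R^d$:

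$$
y^a(\pi)=(\pi_a-\pi_b)_{b\ne a},\qquad w^a_t=\big(\widehat\mu_b(t)+\zeta_{t,b}-\widehat\mu_a(t)-\zeta_{t,a}\big)_{b\ne a}.
$$

For any $\pi$ chosen independently of $\zeta_t$, almost surely

$$
a\text{ is the best response to }\pi+\zeta_t\iff w^a_t<y^a(\pi). \tag{1}
$$

For $y\in[-1,1]^d$, let the *probe* $\pi^{a,y}\in[0,2]^K$ offer $1$ on arm $a$ and $1-y_b$ on each arm $b\neq a$. By (1), this probe tests whether $w_t^a<y$.

### 3.2. Optimistic Covers

Exponential weights does not need unbiased estimates. It suffices that no expert is underestimated and that the overestimate is small on average under the current weights $q$. The next definition asks for such an approximation built from few probes.

**Definition 3.2.** Let $y(e)\in[-1,1]^d$ for $e\in\mathcal E$, let $q$ be a distribution on $\mathcal E$, and let $J\ge1$ be an integer. A *$(\Lambda,\beta)$-cover of depth $J$* is a finite list of *terms* $(c_j,E_j,y_j)$, with $c_j\in\mathbb R$, $E_j\subseteq\mathcal E$ and $y_j\in[-1,1]^d$, such that

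$$
H(e,w)=\sum_jc_j\,\mathbb I\{e\in E_j\}\,\mathbb I\{w<y_j\}
$$

has the following properties for all $e\in\mathcal E$ and $w\in\mathbb R^d$:

- (C1) $H(e,w)\ge\mathbb I\{w<y(e)\}-\beta$;
- (C2) $\sum_{e'}q(e')\big(H(e',w)-\mathbb I\{w<y(e')\}\big)_+\le\beta+\Lambda2^{-J}$;
- (C3) $\sum_{j:\,e\in E_j}|c_j|\le\Lambda$ and $\sum_j|c_j|\le\Lambda2^J$.

Property (C2) holds for every $w$. This is why no assumption on the agent is needed.

**Lemma 3.3.** *For all points, weights and depths, there is a $(\Lambda,0)$-cover with $\Lambda=2^d\binom{J+d}{d}$.*

The construction splits the experts at the weighted median of one coordinate. Each step either settles that coordinate or halves the remaining weight. After $J$ halvings it stops and answers optimistically.

### 3.3. Algorithm Description

**Algorithm 1: Exponential weights with optimistic covers**

**Input:** horizon $T$ and a routine that builds $(\Lambda,\beta)$-covers, where $\Lambda\ge2$.

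**Initialize:** $J=\max\{1,\lceil\frac14\log_2(T/L)\rceil\}$, $\gamma=2^{-J}$ and $\eta=\gamma^3/(2K\Lambda)$.

For $t=1,\dots,T$:

1. Set $q_t(e)\propto\exp\big(\eta\sum_{s<t}\widehat v_s(e)\big)$.
2. For each arm $a$, build a cover $H_a$ of depth $J$ for the points $y^a(\pi^e(t))$ and the weights $q_t$.
3. Draw $\zeta_t$. Independently, select at most one term from the $K$ covers, taking the term $(c,E,y)$ with probability $|c|\gamma^2/(K\Lambda)$.
4. If no term is selected, draw $e\sim q_t$, post $\pi^e(t)+\zeta_t$, and set $\widehat v_t=0$.
5. If the term $(c,E,y)$ of arm $a$ is selected, post $\pi^{a,y}+\zeta_t$ and set, for all $e\in\mathcal E$,
$$
\widehat v_t(e)=\frac{K\Lambda}{\gamma^2}\operatorname{sgn}(c)\,\mathbb I\{e\in E\}\,\mathbb I\{A_t=a\}\,\big(1+X_t-\pi^e_a(t)\big). \tag{2}
$$

By (C3), the probabilities in step 3 sum to at most $\gamma$. Up to factors of $K\Lambda$, probing costs $\gamma T$, optimism costs another $\gamma T$, and the estimates have variance $\gamma^{-2}$, which costs $\sqrt{TL}/\gamma$. Balancing these terms gives the following bound.

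**Lemma 3.4.** *Against any agent in Definition 2.1, Algorithm 1 satisfies*

$$
\mathbb E[R_T]\le K\Lambda\big(40\,T^{3/4}L^{1/4}+6P_T\big)+4K\beta T.
$$

### 3.4. Main Result

Lemmas 3.3 and 3.4 give our main upper bound.

**Theorem 3.5.** *Against any agent in Definition 2.1, Algorithm 1 with the covers of Lemma 3.3 satisfies*

$$
\mathbb E[R_T]\le K2^K\binom{J+K-1}{K-1}\big(20\,T^{3/4}L^{1/4}+3P_T\big),\qquad J\le 1+\tfrac14\log_2T.
$$

*In particular, $R^\star(K,T)\le T^{3/4}(\log T)^{O(K)}$ for $T\ge3$.*

For fixed $K$, the running time is polynomial in $T$ and $|\mathcal P|$. Exploration at an unknown rate $p_t=t^{-s}$, with $s\in(0,1)$, adds $\widetilde O(T^{1-s})$ to the regret.

### 3.5. Refinement for Many Arms

Theorem 3.5 is informative only when $T$ is exponential in $K$. The event $w<y$ is an AND of $d$ comparisons, and replacing AND by a low-degree polynomial shortens the required horizon.

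**Lemma 3.6.** *For $\beta\in(0,1/3]$ and all points, weights and depths, there is a $(\Lambda,\beta)$-cover with $\Lambda=2\big(4K(J+1)\big)^D$, where $D=O(\sqrt{K\log(1/\beta)})$.*

Taking $\beta=\epsilon/(4K)$ in Lemmas 3.4 and 3.6 gives the following.

**Theorem 3.7.** *For $\epsilon\in(0,1)$ and $T\ge3$, Algorithm 1 with the covers of Lemma 3.6 satisfies*

$$
\mathbb E[R_T]\le\epsilon T+(K\log T)^{O(\sqrt{K\log(K/\epsilon)})}\big(T^{3/4}L^{1/4}+P_T\big).
$$

*Hence $R^\star(K,T)\le2\epsilon T$ once $T\ge\exp(C_\epsilon\sqrt K\log^{3/2}K)$, where $C_\epsilon$ depends only on $\epsilon$.*

## 4. Oracle-Agent Populations & Lower Bounds

Our lower bounds hold in a benign special case. The principal knows $\theta$, her rewards are noiseless, the agents never explore, and the scores are i.i.d. from a finitely supported distribution on $[0,1]^K$. All proofs are in Appendix B.

### 4.1. Hiding an Improvement

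The difficulty is that the played arm says much more than a purchase bit. An agent who plays the profitable arm at only one offer reveals that offer through the arms it plays elsewhere. We hide it in three steps. The construction uses $2k$ auxiliary *gate arms* with $n$ incentive levels each, and we put $M=n^k$.

**Mirrored gates.** A pair of gate arms whose incentives move in opposite directions lets an agent test whether an incentive lies in an interval. We use $3^k$ agents whose tests partition the mirrored offers. On those offers, their total response is the indicator of one hidden offer among $M^2$, plus side effects that each depend on only half of its description.

**Leveling.** A background population makes all mirrored offers exactly optimal. It makes every offer that is not close to one of them noticeably worse.

**Compensation.** A hyperbolic-cross projection of rank $\widetilde O(M)$ removes the side effects. After the projection, no offer at all can test much more than a $1/M$ fraction of the candidates. The population stays nonnegative for an improvement of size $\varepsilon\approx1/M$.

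Testing the candidates one by one takes $M^2/\varepsilon^2$ rounds, each with regret $\varepsilon$. Using other offers takes $M/\varepsilon^2$ rounds, each with nearly constant regret. Either way the regret is about $M^3$ at horizon $M^4$, up to fixed powers of $n=M^{1/k}$.

### 4.2. Main Result

**Theorem 4.1.** *For every $K\ge5$ there is $c_K>0$ such that, for all sufficiently large $T$,*

$$
R^\star(K,T)\ge c_K\,T^{\frac34-\frac1{K-2}}\,(\log T)^{-K}.
$$

A simpler construction shows that the dependence on $K$ cannot be polynomial.

**Theorem 4.2.** *If $m\ge1$, $\binom{K-2}{m}\ge4^{m+3}$ and $T\le\binom{K-2}{m}/(4K)$, then $R^\star(K,T)\ge2^{-m}T/32$.*

Together with Theorem 3.5, these bounds answer the second question of the introduction.

**Corollary 4.3.** *Let $C_\alpha(K)=\sup_{T\ge1}R^\star(K,T)/T^\alpha$.*

1. *If $\alpha<3/4$, then $C_\alpha(K)=\infty$ for all sufficiently large $K$.*
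2. *If $3/4<\alpha<1$, then $C_\alpha(K)=2^{\Theta(K)}$ as $K\to\infty$, with constants depending on $\alpha$.*

## 5. Arbitrary Learning Agents & Hidden Actions

Suppose now that the principal does not see $A_t$. She sees only an outcome $o_t\sim F_{A_t}$ in $[m]$ and receives the reward $r_{o_t}$. The distributions $F_1,\dots,F_K$ and the vector $r\in[0,1]^m$ are known, so $\theta_a=\langle F_a,r\rangle$. She posts a contract $c\in\mathbb R^m_{\ge0}$, which pays $c_{o_t}$ and therefore acts as the incentive $Fc=(\langle F_a,c\rangle)_{a\in[K]}$. The agent is as in Definition 2.1, and the benchmark is the best fixed contract in $[0,1]^m$.

Assume that $F_1,\dots,F_K$ are linearly independent. Choose $f_1,\dots,f_K\in\mathbb R^m$ with $\langle F_b,f_a\rangle=\mathbb I\{a=b\}$, and let $\kappa=\max_o\sum_a|f_a(o)|\ge1$. These vectors let the principal implement any probe and estimate its answer without bias.

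**Theorem 5.1.** *There is an algorithm for this model whose expected regret is at most $2\kappa$ times the bound of Theorem 3.5, with $L=K\log(2T^2+1)$. Its payments are nonnegative and at most $O(\kappa)$.*

The proof is in Appendix C. The lower bounds of Section 4 apply here too, by taking the outcome to be the played arm.

## 6. Conclusion & Future Work

A principal who may incentivize several arms needs no model of how her agents learn. She can compete with the best fixed incentive at rate $\widetilde O(T^{3/4})$ for any fixed number of arms, and no smaller exponent works for all numbers of arms.

Three questions remain open here. We have not determined the exact exponent for a given $K\ge3$. The number of rounds needed for average regret $\epsilon$ lies between $K^{\Omega(\log(1/\epsilon))}$ and $\exp(\widetilde O(\sqrt K))$, for small fixed $\epsilon$ and large $K$. Finally, Algorithm 1 maintains $T^{O(K)}$ weights, and an oracle-efficient version would be useful.

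## References

- Ai, R., Simchi-Levi, D., and Zhong, H. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Bentley, J. Multidimensional divide-and-conquer. *Commun. ACM*, 1980.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Brüstle, J., Di Gregorio, S., Fusco, F., and Leonardi, S. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173, 2026.
- Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- Castiglioni, M., Lunghi, A., and Marchesi, A. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026a.
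- Castiglioni, M., Lunghi, A., and Marchesi, A. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026b.
- Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. Repeated bilateral trade against a smoothed adversary. *COLT*, 2023.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- Dogan, I., Shen, Z.-J. M., and Aswani, A. When the agent learns too: Learning to incentivize with unobserved rewards. arXiv:2308.06717, 2023.
- Dütting, P., Roughgarden, T., and Talgam-Cohen, I. The complexity of contracts. *SIAM J. Comput.*, 2021.
- Kleinberg, R. and Leighton, T. The value of knowing a demand curve. *FOCS*, 2003.
- Liu, J. and Ratliff, L. J. Principal-agent bandit games with self-interested and exploratory learning agents. *ICML*, 2025. arXiv:2412.16318.
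- Liu, J., Maiti, A., Tajdini, A., Jamieson, K., and Ratliff, L. J. Learning to incentivize in repeated principal-agent problems with adversarial agent arrivals. *ICML*, 2025. arXiv:2505.23124.
- Poiani, R., Bernasconi, M., and Celli, A. Regret minimization in single-dimensional contract-design with binary actions. arXiv:2606.06125, 2026.
- Scheid, A., Tiapkin, D., Boursier, E., Capitaine, A., El Mhamdi, E. M., Moulines, E., Jordan, M. I., and Durmus, A. Incentivized learning in principal-agent bandit games. *ICML*, 2024a.
- Scheid, A., Capitaine, A., Boursier, E., Moulines, E., Jordan, M. I., and Durmus, A. Learning to mitigate externalities: the Coase theorem with hindsight rationality. arXiv:2406.19824, 2024b.
- Smolyak, S. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
- Teng, Y. and Wang, Y. Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284, 2025.

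## A. Omitted Proofs for Section 3

### A.1. Proof of Lemma 3.1

Let $a$ attain $u_t(\pi)$. If $\pi_a\le\theta_a$, then passing to $\pi\wedge\theta$ leaves the incentive on $a$ unchanged and raises no other, so $a$ remains a best response. If $\pi_a>\theta_a$, then $u_t(\pi)<0\le u_t(\pi\wedge\theta)$. This proves the first claim.

For the second, put $m=\theta-\pi\in[-1,1]^K$. Adding the optimality inequalities of $a$ under $\pi$ and of $b$ under $\pi'$ gives $\pi'_b-\pi_b\ge\pi'_a-\pi_a$. Hence $m_b\ge m_a-2/T$, and

$$
\theta_b-\pi'_b\ge m_b-m_b/T-T^{-2}\ge m_a-4/T.\qquad\square
$$

### A.2. Proof of Lemma 3.3

Let $N=\binom{J+d}{d}$. We prove a two-sided statement. There are two lists of terms, each satisfying (C3) with $\Lambda=2^dN$, whose sums $H^-$ and $H^+$ satisfy, for all $e$ and $w$,

$$
H^-(e,w)\le\mathbb I\{w<y(e)\}\le H^+(e,w),\qquad\sum_{e'}q(e')\,(H^+-H^-)(e',w)\le N2^{-J}. \tag{3}
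$$

Then $H^+$ is the required cover.

**The tree.** A node is a tuple $(E,B,i,s)$, where $E\subseteq\mathcal E$ and $B\subseteq\mathbb R^d$ is a box. The root is $(\mathcal E,(-\infty,1)^d,0,0)$. Nodes with $E=\emptyset$ are discarded. A node is a leaf if $i=d$ or $s=J$.

At any other node, let $c\in[-1,1]$ be a $q$-weighted median of $y_{i+1}(e)$ over $e\in E$. Define $E^<,E^>,E^\le,E^\ge\subseteq E$ by comparing $y_{i+1}(e)$ with $c$, so that $q(E^<)$ and $q(E^>)$ are at most $q(E)/2$. Define $B^<,B^\ge\subseteq B$ by comparing $w_{i+1}$ with $c$. The node has one *settling* child and two *halving* children:

$$
(E^\ge,B^<,i+1,s),\qquad(E^<,B^<,i,s+1),\qquad(E^>,B^\ge,i,s+1).
$$

By induction, every node has $q(E)\le2^{-s}$, and every pair $(e,w)\in E\times B$ satisfies $w_j<y_j(e)$ for all $j\le i$.

The product sets of the three children are disjoint. The rest of $E\times B$ is $E^\le\times B^\ge$, on which $w_{i+1}\ge y_{i+1}(e)$. So the sets $E\times B$ of the leaves are disjoint, and they cover all pairs with $w<y(e)$. Let $H^+$ be the sum of $\mathbb I\{e\in E\}\mathbb I\{w\in B\}$ over all leaves, and let $H^-$ be the sum over the leaves with $i=d$. The first part of (3) follows.

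**Counting.** The *pattern* of a leaf records which steps on its path are settling and which are halving. A pattern ends at its $d$-th settling step or its $J$-th halving step. Padding it to exactly $d$ settling and $J$ halving steps is injective, so there are at most $N$ patterns. Each pattern belongs to at most $2^J$ leaves.

Two leaves with the same pattern separate at a halving step. They therefore have disjoint sets $E$ and disjoint boxes $B$. Thus each expert lies in the sets of at most $N$ leaves, and each $w$ lies in the boxes of at most $N$ leaves. Only leaves with $s=J$ contribute to $H^+-H^-$, and each has $q(E)\le2^{-J}$. This gives the second part of (3).

By inclusion-exclusion, each $\mathbb I\{w\in B\}$ is a sum of at most $2^d$ functions $\pm\mathbb I\{w<y\}$ with $y\in[-1,1]^d$. Expanding the leaves in this way gives (C3). $\square$

### A.3. Proof of Lemma 3.6

We use the following result of Buhrman et al. (1999). For $\beta\in(0,1/3]$, there is a multilinear polynomial $p(\xi)=\sum_Sc_S\prod_{i\in S}\xi_i$ of degree $D=O(\sqrt{d\log(1/\beta)})$ with $|p(\xi)-\prod_{i\le d}\xi_i|\le\beta$ on $\{0,1\}^d$.

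Since $|p|\le2$ on the cube, Möbius inversion gives $|c_S|\le2^{|S|+1}$. At most $K^D$ coefficients are nonzero. Because $y(e)\le\mathbf 1$, the indicator $\mathbb I\{w<y(e)\}$ is within $\beta$ of

$$
\sum_Sc_S\,\mathbb I\{w_S<y_S(e)\}\,\mathbb I\{w_{[d]\setminus S}<\mathbf 1\}.
$$

For each $S$, apply (3) in the coordinates $S$. Replace $\mathbb I\{w_S<y_S(e)\}$ by $H^+$ if $c_S>0$ and by $H^-$ if $c_S<0$. The result has the form required in Definition 3.2, with the coordinates of each $y_j$ outside $S$ equal to $1$.

No replacement decreases the sum, which gives (C1). Each raises its $q$-average by at most $|c_S|(J+1)^D2^{-J}$, since $\binom{J+|S|}{|S|}\le(J+1)^D$. Properties (C2) and (C3) now follow from $\sum_S|c_S|\,2^D(J+1)^D\le2(4K(J+1))^D$. $\square$

### A.4. Proof of Lemma 3.4

Put $\Gamma=2K\Lambda\ge8$ and $S=T^{3/4}L^{1/4}\ge1$. The regret of one round is at most $4$, so the claim is trivial if $T\le L$. Assume $T>L$. Then $\gamma T\le S$ and $L/\gamma^3\le8S$.

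Let $\mathbb E_t$ denote expectation given the earlier rounds, the scores and advice of round $t$, and $\zeta_t$. There are finitely many candidate offers in round $t$, and they are fixed before $\zeta_t$ is drawn. So almost surely (1) holds for all of them.

Let $v_t(e)=\theta_a-\pi^e_a(t)\in[-1,1]$, where $a$ is the best response to $\pi^e(t)+\zeta_t$. Since $2h=T^{-2}$, Lemma 3.1 gives

$$
\sup_g\sum_tu_t(g(t))\le\max_e\sum_tv_t(e)+4. \tag{4}
$$

A probe is made with probability at most $\gamma$ and earns at least $-2-h$. Hence

$$
\mathbb E_t\big[\theta_{A_t}-\pi_{A_t}(t)\big]\ge\langle q_t,v_t\rangle-3\gamma-h-2p_t. \tag{5}
$$

**Step 1: the mean of the estimator.** Define

$$
\widetilde v_t(e)=\sum_a\big(1+\theta_a-\pi^e_a(t)\big)H_a(e,w^a_t).
$$

The coefficients lie in $[0,2]$. By (1), replacing $H_a$ by the exact indicator would give $1+v_t(e)$.

Let $\bar v_t=\mathbb E_t\widehat v_t$. Under the probe $\pi^{a,y}$, the probability that $A_t=a$ is within $p_t$ of $\mathbb I\{w^a_t<y\}$. So (2) and (C3) give $|\bar v_t(e)-\widetilde v_t(e)|\le\Gamma p_t$. Together with (C1) and (C2), this yields

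$$
\bar v_t(e)\ge1+v_t(e)-2K\beta-\Gamma p_t,\qquad\langle q_t,\bar v_t\rangle\le1+\langle q_t,v_t\rangle+2K\beta+\Gamma\gamma+\Gamma p_t. \tag{6}
$$

**Step 2: the size of the estimator.** We have $|\widehat v_t(e)|\le\Gamma/\gamma^2$, and (C3) gives $\mathbb E_t|\widehat v_t(e)|\le\Gamma$. Since $\eta=\gamma^3/\Gamma$, it follows that $|\eta\widehat v_t(e)|\le1$ and $\eta\,\mathbb E_t\widehat v_t(e)^2\le\Gamma\gamma$.

**Step 3: exponential weights.** Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\eta\max_e\sum_t\widehat v_t(e)\le\log\sum_e\exp\Big(\eta\sum_t\widehat v_t(e)\Big)\le L+\eta\sum_t\langle q_t,\widehat v_t\rangle+\eta^2\sum_t\langle q_t,\widehat v_t^{\,2}\rangle.
$$

The same inequality gives $\mathbb E_t\exp\big(\eta(\bar v_t(e)-\widehat v_t(e))\big)\le\exp(\eta\Gamma\gamma)$. Iterating over $t$, summing over $e$ and applying Jensen's inequality gives

$$
\mathbb E\max_e\sum_t\big(\bar v_t(e)-\widehat v_t(e)\big)\le L/\eta+\Gamma\gamma T.
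$$

The last two displays and Step 2 imply

$$
\mathbb E\Big[\max_e\sum_t\bar v_t(e)-\sum_t\langle q_t,\bar v_t\rangle\Big]\le2L/\eta+2\Gamma\gamma T. \tag{7}
$$

Combining (4)–(7),

$$
\mathbb E[R_T]\le\frac{2\Gamma L}{\gamma^3}+3\Gamma\gamma T+3\gamma T+5+(2\Gamma+2)P_T+4K\beta T\le20\Gamma S+3\Gamma P_T+4K\beta T.\qquad\square
$$

## B. Omitted Proofs for Section 4

### B.1. Notations

A *type* is a vector of costs, and its scores are minus the costs. One arm, denoted $\circ$, has $\theta_\circ=0$. Ties are broken by a fixed order in which $\circ$ comes last. We use convenient scales. Dividing rewards, costs and offers by a constant and shifting the scores then puts $\theta$ and the scores in $[0,1]^K$, and divides the regret by that constant.

For a finite measure $\mathcal D$ on types, let $\mathcal D(a\mid\pi)$ be the mass of the types that play $a$ at the offer $\pi$. Let $U_{\mathcal D}(\pi)=\sum_a(\theta_a-\pi_a)\mathcal D(a\mid\pi)$.

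Subtracting $\min_a\pi_a$ from every coordinate changes no choice and does not raise the payment. So we assume that every posted offer has a zero coordinate. As in Lemma 3.1, replacing $\pi$ by $\pi\wedge\theta$ does not lower the utility from any type.

**Lemma B.1.** *Let $\mathcal D_0$ and $(\mathcal D_z)_{z\in Z}$ be distributions on types, and let $(\mathcal G_z)_{z\in Z}$ be sets of offers. Suppose that each offer lies in at most $|Z|/4$ of these sets, and that offers outside $\mathcal G_z$ are suboptimal for $\mathcal D_z$ by at least $\Delta$. Put*

$$
I(\pi)=\frac1{|Z|}\sum_z\sum_a\frac{\big(\mathcal D_z(a\mid\pi)-\mathcal D_0(a\mid\pi)\big)^2}{\mathcal D_z(a\mid\pi)},
$$

*with $0/0=0$. If an algorithm satisfies $\mathbb E_{\mathcal D_0}\sum_tI(\pi(t))\le1/8$, then its expected regret under some $\mathcal D_z$ is at least $\Delta T/2$.*

*Proof.* Compare the laws of the interaction under $\mathcal D_0$ and under $\mathcal D_z$. By the chain rule and $\mathrm{KL}\le\chi^2$, their KL divergence is at most $1/8$ on average over $z$. By the inequalities of Pinsker and Jensen, their total variation distance is at most $1/4$ on average. So the expected number of offers in $\mathcal G_z$ under $\mathcal D_z$ is at most $T/4+T/4$ on average over $z$. $\square$

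### B.2. Proof of Theorem 4.1

Let $k=\lfloor(K-3)/2\rfloor$, and let $n$ be the least power of two with $n^{4k+4}\ge T$. We assume that $T$, and hence $n$, is large. Implicit constants depend only on $K$. Set

$$
M=n^k,\qquad\delta=\frac1{8kn^2},\qquad\omega=\frac\delta{16k},\qquad\rho=\frac\omega{500kn},\qquad\tau=\frac\rho{20\cdot3^k}.
$$

**Step 1: arms and offers.** Each arm has a reward and a set of incentive *levels*.

| Arm | Reward | Levels |
|---|---|---|
| gate arms $i\in[2k]$ | $2$ | $1+\delta y_i$ for $y_i\in[n]$ |
| $\star$ | $2$ | $\ell_j=1+\delta j/(8M)$ for $j\in[M+1]$ |
| $\oplus$ | $3$ | $1$ |
| $\circ$ | $0$ | $0$ |
| one spare arm, if $K$ is even | $2$ | $1$ |

We describe a type by listing some of its costs, all in $[0,2]$. Its other costs are $10$. At an offer $\pi\le\theta$, every type plays a listed arm and yields utility in $[0,3]$.

A *lattice offer* $(y,j)\in[n]^{2k}\times[M+1]$ puts every arm at one of its levels. An offer $\pi$ is *near* $(y,j)$ if $\pi_\circ=0$ and rounding each other coordinate down to a level moves it by at most $\omega$ and produces $(y,j)$.

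A lattice offer is *mirrored* if $y_i+y_{k+i}=n+1$ for all $i\le k$. We then denote it by $(x,j)$, where $x=(y_1,\dots,y_k)$. An offer is *cheap* if it is near a mirrored offer, and *costly* otherwise.

**Step 2: gated types.** A gated type consists of a vector $w\in\{0,\dots,n\}^{2k}$ and an *exit*. Gate arm $i$ costs $1+\delta w_i+\delta/4+2\omega i$. The exit is one of the following:

- exit $-$ lists $\circ$ at cost $0$;
- exit $+$ lists $\oplus$ at cost $1$;
- exit $j\in[M+1]$ lists $\circ$ at cost $0$ and $\star$ at cost $\ell_j$.

Consider an offer near $(y,j')$, and call incentive minus cost the *net value* of an arm. The best exit arm has net value in $[0,\delta/8+\omega]$. Gate arm $i$ has net value at least $\delta/2$ if $y_i>w_i$, and negative net value otherwise. At the lattice offer, the net values of distinct gate arms differ by at least $2\omega$, so their order is the same at all near offers.

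Therefore the type makes the same choice at all offers near $(y,j')$:

- If $y\le w$, it takes its exit. With exit $j$, it plays $\star$ exactly when $j'\ge j$.
- Otherwise it plays a gate arm $i(y,w)$ that depends on neither the exit nor $j'$.

Put $g_w(y)=\delta y_{i(y,w)}$ if $y\not\le w$, and $g_w(y)=0$ otherwise. At a lattice offer, the type $(w,\pm)$ yields utility

$$
1\pm\mathbb I\{y\le w\}-g_w(y). \tag{8}
$$

The functions $\mathbb I\{\cdot\le w\}$, for $w\in[n]^{2k}$, form a basis of the functions on $[n]^{2k}$. Let $\|\phi\|$ be the sum of the absolute coefficients of $\phi$ in this basis. Note that $\max_y|\phi(y)|\le\|\phi\|$.

For fixed $i$ and $c$, the set $\{y\not\le w:\ i(y,w)=i,\ y_i=c\}$ is either empty or given by $y_i=c$ and upper bounds on the other coordinates. Its indicator has norm at most $2$. Hence

$$
\|g_w\|\le2k\cdot n\cdot2\cdot\delta n=1/2. \tag{9}
$$

**Lemma B.2.** *For every $\phi:[n]^{2k}\to\mathbb R$, there is a nonnegative measure on the types $(w,\pm)$, of mass $C\le2\|\phi\|$, whose utility at each lattice offer $(y,j)$ is $C+\phi(y)$.*

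*Proof.* Write $\phi=\sum_w\alpha_w\mathbb I\{\cdot\le w\}$ and put mass $|\alpha_w|$ on the type $(w,\operatorname{sgn}\alpha_w)$. By (8), the utility is $\|\phi\|+\phi-\phi'$, where $\phi'=\sum_w|\alpha_w|g_w$. By (9), $\|\phi'\|\le\|\phi\|/2$. Repeat with $\phi'$ in place of $\phi$, and sum the resulting measures. $\square$

**Step 3: the hidden improvement.** Let $Z=[n]^k\times[M]$, so that $|Z|=M^2$. Fix $z=(r,j)\in Z$. For $\sigma\in\{-1,0,1\}^k$, define $w(r,\sigma)$ by

$$
(w_i,w_{k+i})=\begin{cases}(r_i-1,\ n)&\text{if }\sigma_i=-1,\\(r_i,\ n+1-r_i)&\text{if }\sigma_i=0,\\(n,\ n-r_i)&\text{if }\sigma_i=1.\end{cases}
$$

Let $\nu_z$ put unit mass on one gated type for each $\sigma$. Its vector is $w(r,\sigma)$, and its exit is $j$ if $\sigma=0$ and $j+1$ otherwise.

At an offer $\pi$ near the mirrored offer $(x,j')$, exactly one of these $3^k$ types exits, namely the one with $\sigma=\operatorname{sgn}(x-r)$. Thus

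$$
\nu_z(\star\mid\pi)=\mathbb I\{j'>j\}+\mathbb I\{(x,j')=z\},\qquad\nu_z(\circ\mid\pi)=1-\nu_z(\star\mid\pi). \tag{10}
$$

For every other arm $a$, the mass $\nu_z(a\mid\pi)$ depends on $z$ only through $r$.

Let $\bar\nu$ be the average of $\nu_z$ over $Z$, and let $\bar g$ be the average of $\sum_\sigma g_{w(r,\sigma)}$ over $r$. By (9), $\|\bar g\|\le3^k/2$. Put $b(j)=(j-1)/M+\mathbb I\{j\le M\}/M^2\in[0,1]$. By (10), at a mirrored offer $(y,j)$,

$$
U_{\bar\nu}(y,j)=(2-\ell_j)\,b(j)+3^k-1-\bar g(y). \tag{11}
$$

**Step 4: leveling.** We build a background measure $\lambda$ from three parts.

1. Each arm $a$ has a *loyal type* of mass $1/10$, which lists only $a$, at cost $0$.

2. For each arm $a\ne\circ$ and each level $\ell$ of $a$, there is a type that lists $a$ at cost $\ell$ and $\circ$ at cost $0$. The masses are chosen so that the loyal type of $a$, together with the types of this kind whose cost is at most $\ell$, has total mass $1/(\theta_a-\ell)$. For $a=\star$ and $\ell=\ell_j$, we reduce this total by $\tau b(j)$.

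3. We add the measure of Lemma B.2 for
$$
\phi(y)=\rho\sum_{i\le k}\mathbb I\{y_i+y_{k+i}=n+1\}+\tau\bar g(y).
$$

The masses in part 2 are nonnegative. Indeed, all totals are at least $1/2$, and $1/(2-\ell_j)$ grows by at least $\delta/(8M)\ge\tau/M$ per level, while $b$ grows by at most $1/M$. In part 3 we have $\|\phi\|\le4kn\rho+\rho/40$, so its mass is $C\le10kn\rho=\omega/50$.

At an offer $\pi\le\theta$, consider the types in parts 1 and 2 that belong to an arm $a\ne\circ$. If $\pi_a$ rounds down to the level $\ell$, they yield at most $(\theta_a-\pi_a)/(\theta_a-\ell)\le1-(\pi_a-\ell)/2$. If $\pi_a$ is below all levels, they yield at most $3/10$. At a lattice offer they yield exactly $1$, except that those of $\star$ yield $1-\tau(2-\ell_j)b(j)$. The loyal type of $\circ$ yields $0$.

Define $\mathcal D_0=\lambda+\tau\bar\nu$. By (11), every mirrored offer has the same utility under $\mathcal D_0$, namely

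$$
U^*=K-1+C+k\rho+\tau(3^k-1).
$$

Every type we have defined makes the same choice at a lattice offer and at the offers near it. So a near offer is never better than its lattice offer.

**Lemma B.3.** *Let $\xi$ be a nonnegative measure of mass $3^k\tau=\rho/20$ on gated types. Every costly offer $\pi$ satisfies $U_{\lambda+\xi}(\pi)\le U^*-\rho/2$.*

*Proof.* If $\pi$ is near a lattice offer that is not mirrored, its utility is at most

$$
K-1+C+(k-1)\rho+\rho/40+3\rho/20\le U^*-\rho/2.
$$

Suppose instead that $\pi$ is near no lattice offer. Then neither is $\pi\wedge\theta$. To see this, note that if $\pi_\circ>0$, then some other coordinate is $0$ and lies below all levels. If $\pi_\circ=0$, any truncated coordinate is at least $2$ and is still far from all levels.

At $\pi\wedge\theta$, parts 1 and 2 therefore yield at most $K-1-\omega/2$. The remaining types yield at most $3(\omega/50+\rho/20)\le\omega/4$. The claim follows because $U^*\ge K-1$ and $\omega/4\ge\rho/2$. $\square$

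In particular, $U^*$ is the optimal utility under $\mathcal D_0$.

**Step 5: compensation.** Consider the Haar decomposition $W_0\oplus W_1\oplus\cdots$ of the functions on $[n]$ or on $[M]$, under the uniform measure. Here $W_0$ consists of the constants, and $W_s$ is spanned by $2^{s-1}$ Haar functions with disjoint dyadic supports. The kernel of the projection onto $W_s$ is bounded by $2^s$ in absolute value.

The indicator of an interval has a component of squared norm at most $2^{-s}$ in $W_s$. For $s\ge1$, this is because the component is bounded by $1/2$ and is nonzero on at most two supports, each of measure $2^{1-s}$.

On $Z$, there are at most $Q=(1+\log_2M)^{k+1}$ tensor products $W_{s_1}\otimes\dots\otimes W_{s_{k+1}}$. Let $\Pi$ be the orthogonal projection onto the sum of those with $s_1+\dots+s_{k+1}\le\log_2M$. Write $\Pi f(z)=\mathbb E_{z'}[\Phi(z,z')f(z')]$, with $z'$ uniform on $Z$. The one-dimensional facts give:

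- (P1) $\Pi$ fixes every function of $r$ alone and every function of $j$ alone;
- (P2) $|\Phi(z,z')|\le QM$;
- (P3) $\|(\mathrm{Id}-\Pi)\mathbb I_B\|_2^2\le Q/M$ for every box $B\subseteq Z$.

Set $\varepsilon=\tau/(QM)$ and

$$
\mathcal D_z=\mathcal D_0+\varepsilon\big(\nu_z-\mathbb E_{z'}[\Phi(z,z')\nu_{z'}]\big).
$$

By (P1), the perturbation has total mass zero. By (P2), the subtracted measure is at most $\tau\bar\nu$. Hence $\mathcal D_z=\lambda+\xi$ with $\xi$ as in Lemma B.3. All these measures have the same total mass, which lies in $[1,3K]$, so normalizing them changes our estimates only by constants. Moreover,

$$
\mathcal D_z(a\mid\pi)-\mathcal D_0(a\mid\pi)=\varepsilon D_{\pi,a}(z),\qquad\text{where }D_{\pi,a}=(\mathrm{Id}-\Pi)\big[z\mapsto\nu_z(a\mid\pi)\big].
$$

*Cheap offers.* Let $\pi$ be near $(x,j')$. By (10) and (P1),

$$
D_{\pi,\star}=-D_{\pi,\circ}=(\mathrm{Id}-\Pi)\,\mathbb I\{\cdot=(x,j')\},
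$$

and $D_{\pi,a}=0$ for all other arms. So $\|D_{\pi,a}\|_2^2\le M^{-2}$ for every $a$.

By (P2), $D_{\pi,\star}(z)$ is within $Q/M\le1/8$ of $\mathbb I\{z=(x,j')\}$. Under $\mathcal D_z$, the mirrored offer $(x,j')$ has utility $U^*+\varepsilon(2-\ell_{j'})D_{\pi,\star}(z)$. This is at least $U^*+3\varepsilon/4$ if $(x,j')=z$, and at most $U^*+\varepsilon/8$ otherwise. Together with Lemma B.3, this shows that

$$
\text{under }\mathcal D_z,\text{ every offer that is not near }z\text{ is suboptimal by at least }\varepsilon/2. \tag{12}
$$

*Arbitrary offers.* Fix $\pi$, $a$ and $\sigma$. We claim that the set of $z$ for which the $\sigma$-th type of $\nu_z$ plays $a$ is a disjoint union of at most $n$ boxes. Each cost of this type is either constant or a monotone function of one coordinate of $z$.

If $a\ne\star$, fix the coordinate $r_i$, if any, on which the cost of $a$ depends. The comparisons of $a$ with the other arms then confine each remaining coordinate to an interval. This gives at most $n$ boxes.

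If $a=\star$, its cost varies by less than $\delta$, while the possible costs of a gate arm are $\delta$ apart. So, as $j$ increases, the set of values $w_i$ at which $\star$ beats gate arm $i$ changes at most once. The comparisons with arms of constant cost confine $j$ to an interval. This gives at most $2k+1\le n$ boxes and proves the claim.

By (P3) and the triangle inequality, $\|D_{\pi,a}\|_2^2\le9^kn^2Q/M$ for every offer and every arm.

**Step 6: conclusion.** All costs lie in $[0,10]$. So whenever some type plays $a$, the loyal type of $a$ does too. Thus either $\mathcal D_z(a\mid\pi)\ge1/10$ or $\mathcal D_z(a\mid\pi)=\mathcal D_0(a\mid\pi)=0$. In the notation of Lemma B.1, Step 5 gives

$$
I(\pi)=O(\varepsilon^2/M^2)\ \text{ for cheap }\pi,\qquad I(\pi)=O(\varepsilon^2n^2Q/M)\ \text{ for all }\pi.
$$

Fix an algorithm. If it posts at least $\varepsilon T/\rho$ costly offers in expectation under $\mathcal D_0$, then its regret under $\mathcal D_0$ is $\Omega(\varepsilon T)$ by Lemma B.3. Otherwise, using $\rho=\Theta(n^{-3})$, $\varepsilon=\Theta(n^{-3}/(QM))$ and $T\le n^4M^4$,

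$$
\mathbb E_{\mathcal D_0}\sum_tI(\pi(t))=O\Big(\frac{\varepsilon^2T}{M^2}+\frac{\varepsilon^3Tn^2Q}{\rho M}\Big)=O(Q^{-2}).
$$

This is at most $1/8$ for large $T$. Apply Lemma B.1 with $\mathcal G_z$ the set of offers near $z$. By (12), the regret is again $\Omega(\varepsilon T)$.

Finally, $n=\Theta(T^{1/(4k+4)})$ gives

$$
\varepsilon T=\Omega\big(T^{\frac34-\frac1{2k+2}}(\log T)^{-(k+1)}\big).
$$

The theorem follows because $2k+2\ge K-2$ and $k+1\le K$. $\square$

### B.3. Proof of Theorem 4.2

The arms are $\circ$ and $1,\dots,K-1$, and all arms other than $\circ$ have reward $1$. A type is a pair $(x,\xi)$ with $x\subseteq[K-2]$ and $\xi\in\{-1,1\}$. Arm $\circ$ costs $0$, the arms in $x\cup\{K-1\}$ cost $(1-\xi)/4$, and all other arms cost $2$.

At an offer $\pi\le\theta$, let $s$ be the largest incentive on $x\cup\{K-1\}$. The type $(x,1)$ yields $1-s$, and the type $(x,-1)$ yields $(1-s)\mathbb I\{s\ge1/2\}$. These sum to at most $1$. So under the uniform distribution $\mathcal D_0$ on types, every offer has utility at most $1/2$.

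For each of the $N=\binom{K-2}{m}$ sets $S\subseteq[K-2]$ of size $m$, let $\chi_S(x,\xi)=\xi(-1)^{|x\cap S|}$. These functions are orthonormal under $\mathcal D_0$ and have mean zero. Let $\mathcal D_S$ have density $1+\chi_S/2$ with respect to $\mathcal D_0$. The offer that pays $1/2$ on $S$ and $0$ elsewhere yields $\frac12+\frac\xi2\mathbb I\{x\cap S=\emptyset\}$. Its utility under $\mathcal D_S$ is therefore $\frac12+2^{-m}/4$.

Let $\mathcal G_S$ be the set of offers whose utility under $\mathcal D_S$ is at least $\frac12+2^{-m}/8$. Fix $\pi$, and let $u(x,\xi)\in[0,1]$ be the utility of $\pi\wedge\theta$. If $\pi\in\mathcal G_S$, then $\langle u,\chi_S\rangle\ge2^{-m}/4$. By Bessel's inequality, this holds for at most $16\cdot4^m\le N/4$ sets $S$.

Let $\mathbb I_a$ be the indicator of the types that play $a$ at $\pi$. We have $\mathcal D_S(a\mid\pi)\ge\frac12\|\mathbb I_a\|_2^2$, so Bessel's inequality also gives

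$$
I(\pi)\le\frac1N\sum_a\frac{\sum_S\frac14\langle\mathbb I_a,\chi_S\rangle^2}{\frac12\|\mathbb I_a\|_2^2}\le\frac K{2N}.
$$

For $T\le N/(4K)$, Lemma B.1 applies with $\Delta=2^{-m}/8$ and gives regret at least $2^{-m}T/16$. Rescaling by $1/2$ completes the proof. $\square$

### B.4. Proof of Corollary 4.3

Part 1 follows from Theorem 4.1 as soon as $K\ge5$ and $1/(K-2)<3/4-\alpha$.

For the upper bound in part 2, let $\epsilon=\alpha-3/4$ and $s=2^{-\epsilon}$. Since $\binom{J+d}{d}s^J(1-s)^d\le1$ and $2^J\le2T^{1/4}$,

$$
\binom{J+d}{d}\le(2T^{1/4})^{\epsilon}(1-s)^{-d}.
$$

Also $L^{1/4}=O_\epsilon(KT^{\epsilon/2})$. Theorem 3.5 now gives $R^\star(K,T)\le2^{O_\epsilon(K)}T^\alpha$.

For the lower bound, let $B=\lceil4^{1/(1-\alpha)}\rceil\ge8$ and $m=\lfloor(K-2)/B\rfloor$. For large $K$ we have $\binom{K-2}{m}\ge B^m\ge4^{m+3}$, and $T=\lfloor B^m/(4K)\rfloor\ge B^m/(8K)$. Theorem 4.2 gives

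$$
C_\alpha(K)\ge\frac{2^{-m}T^{1-\alpha}}{32}\ge\frac{2^m}{256K}=2^{\Omega(K)}.\qquad\square
$$

## C. Omitted Proof for Section 5

Choose a list of $(2T^2+1)^K$ contracts in $[0,1]^m$, with repetitions allowed, whose images under $F$ come within $h$ of every point of $F[0,1]^m\subseteq[0,1]^K$ in the maximum norm. These are the experts, and the expert $c$ advises $Fc$. If $c\in[0,1]^m$, then $c+(r-c)/T$ also lies in $[0,1]^m$, and its image is $Fc+(\theta-Fc)/T$. So Lemma 3.1 again gives (4).

For $\pi\in\mathbb R^K_{\ge0}$, define

$$
c(\pi)=\sum_a\pi_af_a+\kappa\|\pi\|_\infty\mathbf 1.
$$

This contract is nonnegative. It acts as the incentive $\pi+\kappa\|\pi\|_\infty\mathbf 1$, which has the same best responses as $\pi$.

Run Algorithm 1 with three changes:

1. Post $c+c(\zeta_t)$ to follow the expert $c$, and post $c(\pi^{a,y})+c(\zeta_t)$ to probe.
2. In (2), replace $\mathbb I\{A_t=a\}(1+X_t-\pi^e_a(t))$ by $f_a(o_t)(1+\theta_a-\pi^e_a(t))$.
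3. Use the learning rate $\eta/\kappa$.

The first change replaces $3\gamma+h$ in (5) by $(3+2\kappa)\gamma+(1+\kappa)h$. The second preserves the conditional mean of the estimator, because $\mathbb E[f_a(o_t)\mid A_t]=\mathbb I\{A_t=a\}$. So (6) still holds.

The bounds on $|\widehat v_t(e)|$ and $\mathbb E_t|\widehat v_t(e)|$ in Appendix A.4 each grow by a factor $\kappa$. With the third change, the right side of (7) therefore grows by a factor $\kappa$. Every term in the final estimate, and the trivial bound used for $T\le L$, thus grows by a factor of at most $2\kappa$. This proves Theorem 5.1. $\square$
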